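\documentclass[12pt]{article}
\usepackage{times, amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}

\title{\textbf{Unbiased and efficient estimation in the group testing problem with a fixed number of tests}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent\textbf{Abstract:} Estimation of a prevalence $p$ from pooled samples faces two long-standing difficulties. The usual estimators are biased, and their precision depends on a group size which cannot be chosen well without knowing $p$. When all groups have the same size, the bias can be removed only by sequential plans with no bound on the number of tests. In this paper, we show that both difficulties can be overcome with a fixed number $n$ of tests if the group size is allowed to vary. We construct a plan which uses no prior information, together with an estimator which is exactly unbiased, always lies in $[0,1]$, and attains the Cram\'er--Rao bound of the best group size up to a loss of $O(\log n+\log\log(e/p)+p\sqrt n)$ tests. Matching minimax lower bounds show that all three terms are necessary for unbiased estimators, and that the first two are necessary for all estimators. When the group size is prescribed, we show that order $\log n$ tests of other sizes are necessary and sufficient for unbiased and efficient estimation. A first-order version of this result is given for several traits and for known misclassification rates.}

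\medskip
{\small \noindent\textbf{Keywords:} Adaptive design; finite sampling plans; group testing; proper estimators; unbiased estimation.}

\medskip
{\small \noindent\textbf{Subject Classifications:} 62F10; 62K05; 62L05; 62L12.}

\section{Introduction}
\label{s:intro}
The testing of specimens in pools was proposed by \citet{dorfman1943} as a way of finding the carriers of a rare trait. It is also widely used when only the prevalence $p$ of the trait is of interest. A pool of $k$ individuals is positive with probability $1-q^k$, where $q=1-p$. For small $p$ and a well chosen $k$, one test of a pool carries about $0.65/p$ times as much information as one test of an individual.

Two problems have accompanied this method since the studies of \citet{gibbs1960} and \citet{thompson1962}. The first is the bias of the maximum likelihood estimator (MLE). Corrections such as those of \citet{burrows1987} and \citet{hepworth2009} reduce it, but no estimator based on a fixed number of pools of size $k\geq2$ is unbiased \citep{hall1963}. \citet{haber2018} extended this impossibility to all finite binomial sampling plans. Using a theorem of \citet{degroot1959}, they then obtained an unbiased estimator by sampling until a given number of negative pools is seen. The number of tests under that plan is unbounded, and its mean is proportional to $q^{-k}$, which is very large if $k$ has been chosen for too small a prevalence. \citet{haber2020} showed that, with two traits, no multinomial sampling plan admits an unbiased estimator which is proper, meaning that its values lie in the parameter space.

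The second problem is that the best group size depends on $p$. Proposed remedies include the use of prior information \citep{swallow1985}, two-stage designs \citep{ho1994}, sequential allocation between individuals and pools \citep{hardwick1998}, and random walk designs \citep{haber2017}. For the related problem of estimating the number of defectives in a finite set, \citet{falahatgar2016} and \citet{bshouty2017} showed that finding its order of magnitude takes a doubly logarithmic number of tests. These procedures are not designed to be exactly unbiased. \citet{haber2018} single out the adaptive choice of the group size, and the use of several sizes, as important directions for their sequential theory.

It is natural to ask, then, whether an experimenter who has a fixed budget and knows nothing about $p$ can estimate it without bias, and as precisely as if the best group size were known. Individual testing is unbiased but gives up the entire gain from pooling, so the difficulty lies in having both properties together.

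In this paper, we show that this is possible with a proper estimator, and we determine the order of the number of tests which must be lost. The main results are Theorems \ref{thm:adaptive} and \ref{thm:lower}. They rest on a construction for a prescribed group size (Theorem \ref{thm:given}), in which a few tests on smaller pools take the place of the unbounded sampling. The number of such tests does not grow with the group size, and Theorem \ref{thm:alias} shows that it is of the smallest possible order. We also show that the obstruction for two traits disappears once two group sizes are allowed (Theorem \ref{thm:multi}). To our knowledge, these are the first exactly unbiased estimators which keep the efficiency of pooling under a bound on the number of tests. All proofs are given in the Appendix.

\section{Sampling plans with varying group sizes}
\label{s:plans}
We assume an infinite population of independent individuals, each positive with probability $p\in(0,1)$. No individual is used in more than one pool, and tests are free of error except in Section \ref{s:multi}. Throughout,
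\[q=1-p,\qquad \lambda=-\log q,\qquad x_a=1-q^a\quad(a=0,1,2,\ldots).\]

A \emph{plan} chooses the size $K_t$ of the $t$th pool, or decides to stop, on the basis of the earlier results and a random seed whose distribution does not depend on $p$. Given the past, that pool is positive with probability $x_{K_t}$. The plan has \emph{budget} $n$ if it never makes more than $n$ tests. The finite binomial sampling plans of \citet{girshick1946} are examples in which $K_t$ is constant.

An estimator $\hat p$ is a function of the results and the seed. It is \emph{unbiased} if $\E_p\hat p=p$ for every $p\in(0,1)$, and \emph{proper} if $0\leq\hat p\leq1$. A proper unbiased estimator always has variance at most $pq$.

The letters $c$ and $C$ denote positive constants which may change from line to line. They are absolute unless stated otherwise, and $A\asymp B$ means $cB\leq A\leq CB$.

\section{Models}
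\label{s:models}

\subsection{Model (a) - prescribed group size}
Here a size $k\geq2$ is given, and we test $m$ pools of this size together with a small number of supplementary pools of other sizes. The inverse of the Fisher information in one pool of size $k$ is
\[v_k(p)=\frac{1-q^k}{k^2q^{k-2}}=\frac{q^2(e^{k\lambda}-1)}{k^2},\]
so that $v_k(p)/m$ is the asymptotic variance of the MLE.

\subsection{Model (b) - adaptive group size}
Here any plan with budget $n$ may be used. Let $v(p)=\min_{k\geq1}v_k(p)$, and let $k^*(p)$ be the smallest minimizer. As $p\to0$, it is well known that $k^*(p)\sim y^*/p$ with $y^*\approx1.594$, and that $v(p)/p^2$ tends to about $1.544$. No test carries more information than $1/v(p)$. By the information inequality, a proper unbiased estimator therefore has variance at least $v(p)/n$.

We compare the mean square error (MSE) with this benchmark through the \emph{excess} $\mathcal E_n(p)$, defined by
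\begin{equation}
\label{eq:excess}
\MSE_p(\hat p)=\frac{v(p)}{n}\left(1+\frac{\mathcal E_n(p)}{n}\right).
\end{equation}
When it is small relative to $n$, the excess is the number of tests lost, as in the notion of deficiency of \citet{hodges1970}. The following lemma collects the facts we need about the benchmark.

\begin{lemma}
\label{lm:v}
(i) If $p\geq2/3$, then $v(p)=pq$. If $p\leq0.9$, then $v(p)\asymp p^2$ and $pk^*(p)\asymp1$.

(ii) If $p,p'\leq0.9$ and $e^{-1}\leq p'/p\leq e$, then, with $\eta=|p'-p|/p$,
\[v_{k^*(p')}(p)\leq v(p)\{1+C(\eta^2+p\eta)\}.\]
\end{lemma}

\subsection{Model (c) - several traits and misclassification}
With $t$ traits, each individual has a type in $\{0,1\}^t$, and the vector $\mathbf p$ of type probabilities lies in a simplex $\Delta$. The type of a pool is the coordinatewise maximum of the types of its members. We write $\theta(\mathbf p)$ for its distribution when the size is $k$. If the true type of an individual or pool has distribution $\mathbf w$, the reported type has distribution $\Phi\mathbf w$, where $\Phi$ is a known invertible stochastic matrix. Testing without error corresponds to $\Phi=I$.

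\section{Unbiased estimation under finite plans}
\label{s:necessary}
We first ask how far a finite plan must depart from a common group size. The next theorem is a quantitative form of Lemma 4.1 of \citet{haber2018}.

\begin{theorem}
\label{thm:alias}
Let $\hat p$ be unbiased under a plan with a finite budget.

(i) With positive probability, the plan tests a single individual.

(ii) Let $k\geq2$, and suppose that the plan never makes more than $r$ tests whose size is not a multiple of $k$. Then, whatever the budget,
\[\Var_p(\hat p)\geq\frac{16q^2}{k^2}\left(1+\frac{4\pi}{k\lambda}\right)^{-r},\qquad 0<p<1.\]
\end{theorem}

The proof applies the argument of \citet{hammersley1950} and \citet{chapman1951} at the complex value $qe^{2\pi i/k}$, which pools of size $k$ cannot distinguish from $q$. With $y=k\lambda$, the theorem shows that a variance of at most $2v_k(p)/m$ under model (a) requires
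\begin{equation}
\label{eq:rmin}
r\geq\frac{\log\{8m/(e^y-1)\}}{\log(1+4\pi/y)}.
\end{equation}
A bounded number of supplementary tests is thus never enough for efficiency.

\section{Estimators under model (a)}
\label{s:given}
Our construction starts from the identity
\begin{equation}
\label{eq:split}
x_a=\tfrac12x_{2a}+\tfrac12x_a^2.
\end{equation}
Applying it twice gives $p=\frac14x_4+\frac14x_2^2+\frac12x_1^2$. Two individuals, two pairs and $m$ pools of size four therefore yield a proper unbiased estimator. With $25$ tests in all and $p=0.01$, its variance is $1.62\times10^{-4}$, compared with $3.96\times10^{-4}$ for individual testing. To reach full efficiency we expand the squares as well, until the part left to the smaller pools is negligible.

Identity (\ref{eq:split}) is the branching identity behind known simulations of a square root by coin tossing \citep{wastlund1999, mossel2005}. Those simulations need an unbounded number of tosses. In group testing the simulation can be interrupted at any time, since each unfinished branch is itself a pool which can be tested.

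\subsection{Lists of pools}
A \emph{list} $\sigma$ is a finite sequence of non-negative integers. We write $|\sigma|$ for its length and set $M(\sigma)=\prod_{a\in\sigma}x_a$, with $M(\emptyset)=1$. To \emph{check} a list is to test new pools of the listed sizes in turn, stopping at the first negative. An entry $0$ counts as a negative and needs no test. The result of the check is $1$ if all pools are positive and $0$ otherwise, so its mean is $M(\sigma)$.

Fix integers $4\leq d\leq m$, and let $h=2^H$ be the power of two with $k/2\leq h<k$. We use two rules for generating random lists.

\medskip
\noindent\textit{Doubling rule.} Begin with the list $(1)$. While the list has at most $d$ entries and its smallest entry $a$ is less than $h$, toss a fair coin. Replace one smallest entry by the two entries $a,a$ on heads, and by the single entry $2a$ on tails.

\medskip
This rule uses no data, and it ends after a bounded number of steps. The largest entry is never more than twice the smallest. The final list is therefore either \emph{complete}, consisting of at most $d$ copies of $h$, or an \emph{overflow of level} $j\in\{0,\ldots,H-1\}$, consisting of $d+1$ entries from $\{2^j,2^{j+1}\}$ with smallest entry $2^j$. Let $\beta$ and $\gamma_j$ be the respective probabilities, and let $\mu_j$ be the conditional mean of $M$ given an overflow of level $j$.

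\medskip
\noindent\textit{Matching rule.} Arrange the results of the $m$ pools of size $k$ in a uniformly random order. Draw a list from the doubling rule conditioned to be complete. Repeat the following step $d$ times, stopping earlier if the list becomes empty. Take the first entry $a$ and toss a fair coin.
\begin{itemize}
\item On heads, replace $a$ by $a,a$.
\item On tails with $2a<k$, replace $a$ by $2a$.
\item On tails with $2a\geq k$, read the next unread result. Delete $a$ if that result is positive, and replace $a$ by $2a-k$ if it is negative.
\end{itemize}
Call the final list $S$. It has at most $2d$ entries, all less than $k$.

\begin{lemma}
\label{lm:lists}
Write $x=x_k$ and $\rho(x)=1-(1-\sqrt x)^2/2$. Then
\begin{equation}
\label{eq:identity}
p=\beta\,\E M(S)+\sum_{j=0}^{H-1}\gamma_j\mu_j.
\end{equation}
Moreover, $\beta\leq2d/k$, $\gamma_j\leq d2^{-j}$, and $\gamma_0\geq1/(2d)$ if $H\geq1$. Finally,
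\begin{equation}
\label{eq:tails}
\sum_{j=0}^{H-1}\gamma_j\mu_j\leq\frac{2x^{d+1}}{k(1-x)},\qquad \E[M(S);\,S\neq\emptyset]\leq x\rho(x)^d.
\end{equation}
\end{lemma}

\subsection{Construction of the unbiased estimator}
Let $X$ be the number of positives among the $m$ pools of size $k$. The conditional distribution of $S$ given $X$ does not involve $p$, so $\alpha(X)=P(S=\emptyset\mid X)$ is a statistic. It is less than one, since every toss may be heads.

We estimate the sum in (\ref{eq:identity}) by sampling one level at random, as in the randomized multilevel estimators of \citet{rhee2015}. The sampling probabilities must give the high levels enough weight to control the variance, and must also keep the estimator below one. For $H\geq1$, put $\nu_j=2^j/(h-1)$ and
\[\epsilon_0=\frac{\gamma_0\nu_0}{1-\beta},\quad \tau_0=0,\qquad \epsilon_j=\frac{\gamma_j+\gamma_0\nu_j}{1-\beta},\quad \tau_j=\frac{\gamma_j}{\epsilon_j}\quad(1\leq j<H).\]
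Then $\sum_j\epsilon_j=1$ and $0\leq\tau_j\leq1-\beta$. Draw $J$ with $P(J=j)=\epsilon_j$. Using independent randomizations, draw and check the following three lists:
\begin{enumerate}
\item a list with the conditional distribution of $S$ given $X$ and $S\neq\emptyset$;
\item a list from the doubling rule, conditioned to be an overflow of level $J$;
\item a list from the doubling rule, conditioned to be an overflow of level $0$.
\end{enumerate}
With $Z_1,Z_2,Z_3$ denoting the results of the checks, the estimator is
\begin{equation}
\label{eq:est}
\hat p_{(a)}=\beta\alpha(X)+\beta\{1-\alpha(X)\}Z_1+\tau_JZ_2+(1-\beta-\tau_J)Z_3.
\end{equation}
If $k=2$, then $H=0$ and $\beta=1$, and the last two checks and terms are omitted.

\begin{theorem}
\label{thm:given}
Let $k\geq2$ and $4\leq d\leq m$.

(i) The estimator $\hat p_{(a)}$ is proper and unbiased. It uses at most $4d+2$ supplementary tests, and at most $3/q^k$ on average, all on pools of size less than $k$.

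(ii) For every $p$, $\Var_p(\hat p_{(a)})\leq132d^3(p/k+k^2p^4)$.

(iii) For every $\delta\in(0,1)$ there are constants $C_0$, $C$ and $m_0$, depending only on $\delta$, such that for $m\geq m_0$ and $d=\lceil C_0\log m\rceil$,
\[\Var_p(\hat p_{(a)})\leq\frac{v_k(p)}{m}\left(1+\frac Cm\right)\qquad\text{whenever }q^k\geq\delta.\]
\end{theorem}

Together with (\ref{eq:rmin}), this shows that $\log m$ is the exact order of the number of supplementary tests which must be held in reserve. It is essential for the next section that the constants do not depend on $k$.

For a fixed $k$, both the randomization and the sequential checking can be removed. Test $4d+2$ pools of each size $1,\ldots,k-1$ in advance, use these in the checks, and replace (\ref{eq:est}) by its conditional expectation given all the results. The new estimator is proper and unbiased, and its variance is no larger. It comes from a one-stage design with $m+O(k\log m)$ tests.

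\section{Estimators under model (b)}
\label{s:adaptive}
We now describe a plan with budget $n$ which needs no knowledge of $p$. It first locates $u^*=\log(1/p)$ by a search on the logarithmic scale, as in \citet{falahatgar2016}. The numbers of repetitions are chosen so that search errors are negligible in mean square. Below, $C_1$ is a sufficiently large absolute constant.

\subsection{Locating the prevalence}
\noindent\textit{Stage 1.} Test $N_0=\lceil C_1\log n\rceil$ individuals. If at least $80\%$ are positive, spend the remaining budget on individuals and report the proportion of positives among these remaining tests. Otherwise, go to Stage 2.

\medskip
\noindent\textit{Stage 2.} For $u\geq1/2$ and $w\geq1$, the \emph{query} $(u,w)$ tests $\lceil C_1(1+w^{-1}\log n)\rceil$ pools of size $K=\lceil e^u\rceil$. Its answer is ``below'', suggesting that $u^*<u$, if the proportion of positives exceeds $1-(1-e^{-u})^K$. Otherwise its answer is ``above''.

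Let $w_i=(4/3)^i$. In the \emph{expanding phase}, make the queries $(w_i/2,w_i)$ for $i=0,1,\ldots$ until the first answer ``below'', and take the interval $[0,w_i]$ for that $i$. In the \emph{shrinking phase}, while the interval has length $w_i>1$, make the query $(u,w_i)$ at its midpoint $u$. Keep the lower three quarters of the interval after ``below'' and the upper three quarters after ``above''.

The final interval has length one. Let $\mathcal P$ be the set of $p'\leq0.9$ for which $\log(1/p')$ belongs to it. This is a non-empty closed interval. If Stages 1 and 2 together are about to exceed $n/4$ tests, abandon the search and finish with individual tests as in Stage 1.

\subsection{Construction of the unbiased estimator}
By Lemma \ref{lm:v}(i), there is an absolute $\delta>0$ such that $q^{k^*(p')}\geq\delta$ whenever $p,p'\leq0.9$ and $p\leq ep'$. Take $C_0$ and $m_0$ from Theorem \ref{thm:given} for this $\delta$. Write $r(m)=4\lceil C_0\log m\rceil+2$, and increase the integer $m_0$ so that $r(m)\leq m/4$ for $m\geq m_0$.

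Let $n_j=2^jm_0$ for $1\leq j\leq B$, where $B$ is the largest integer with $n_1+\cdots+n_B\leq n/8$. Set $n_{B+1}=n-(n_1+\cdots+n_B)$.

\medskip
\noindent\textit{Stage 3.} For $j=1,\ldots,B+1$ in turn, compute the estimator (\ref{eq:est}) from a new block of $m_j$ pools of size $k_j=k^*(\tilde p_j)$, with $d=\lceil C_0\log m_j\rceil$. Call the result $\hat p_j$. If $k_j=1$, use the sample proportion instead. Here $\tilde p_1$ is the left endpoint of $\mathcal P$, and for $j\geq2$, $\tilde p_j$ is the point of $\mathcal P$ nearest to $\hat p_{j-1}$. The block sizes are
\[m_j=n_j\quad(j\leq B),\qquad m_{B+1}=n_{B+1}-W-r(n),\]
where $W$ counts the tests of Stages 1 and 2 and the supplementary tests of the first $B$ blocks. Report $n^{-1}\sum_{j=1}^{B+1}n_j\hat p_j$.

\medskip
We denote the value reported by this plan, at whichever stage, by $\hat p_{(b)}$.

\begin{theorem}
\label{thm:adaptive}
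There are absolute constants $n_0$, $c$ and $C$ such that, for every $n\geq n_0$, the above plan has budget $n$ and $\hat p_{(b)}$ is proper and unbiased on all of $(0,1)$. For every $p$ with $\log\log(e/p)\leq cn$,
\[\Var_p(\hat p_{(b)})\leq\frac{v(p)}{n}\left(1+\frac{C\,D(n,p)}{n}\right),\]
where
\[D(n,p)=\log n+\log\log(e/p)+p\sqrt n.\]
\end{theorem}

In particular, for any positive sequence $a_n=o(n)$, the ratio $n\Var_p(\hat p_{(b)})/v(p)$ tends to one uniformly over $\exp(-e^{a_n})\leq p<1$.

\section{Comparisons with other plans}
\label{s:lower}
The next theorem compares this procedure with all plans and estimators under model (b).

\begin{theorem}
\label{thm:lower}
There are absolute constants $n_0$ and $c$ with the following property. Let $n\geq n_0$ and $0<p_0\leq1/10$. For any plan with budget $n$ and any estimator, let $\Gamma$ be the supremum of $\mathcal E_n(p)$ over $p_0^2\leq p\leq p_0$. Then
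\[\Gamma\geq c\left[\log n+\min\{n,\log\log(e/p_0)\}\right].\]
If the estimator is unbiased, then also $\Gamma\geq c\,p_0\sqrt n$.
\end{theorem}

On this interval $D(n,p)\leq D(n,p_0)+\log2$. Hence, when $\log\log(e/p_0)\leq cn$, the minimax excess among unbiased estimators is of the exact order $D(n,p_0)$, and the single procedure $\hat p_{(b)}$ attains this order for all such $p_0$. If in addition $p_0\leq n^{-1/2}$, allowing bias does not improve the order of the excess. The theorem also shows that no procedure is uniformly efficient once $\log\log(e/p_0)$ is of order $n$.

The three terms have different sources. The term $\log\log(e/p)$ is the cost of finding the order of magnitude of $p$. The term $\log n$ is the accumulated cost of learning the best group size, analogous to the logarithmic cost of adaptive design in \citet{lai1979}. The term $p\sqrt n$ arises near the prevalences at which two consecutive integers are equally good group sizes.

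\section{Estimators under model (c)}
\label{s:multi}
If only first-order efficiency for a fixed $k$ is required, a shorter argument covers several traits and misclassification. Let $\Sigma_k(\mathbf p)$ be the Cram\'er--Rao covariance matrix for $\mathbf p$ from one pool of size $k$ under model (c).

\begin{theorem}
\label{thm:multi}
Fix $t$, $k$ and $\Phi$. There are one-stage designs with $n$ tests, of which $o(n)$ are on individuals and the rest on pools of size $k$, and unbiased estimators $\hat{\mathbf p}_n$ such that $n\,\mathrm{Cov}_{\mathbf p}(\hat{\mathbf p}_n)\to\Sigma_k(\mathbf p)$ uniformly on compact subsets of the interior of $\Delta$. If $\Phi=I$, the estimators take their values in $\Delta$.
\end{theorem}

The non-existence of proper unbiased estimators for two traits, proved by \citet{haber2020} for a common group size, is therefore removed in the error-free case by a vanishing fraction of individual tests. The proof uses the fact that a strictly positive polynomial has a non-negative unbiased estimator in large multinomial samples; see \citet{hoeffding1984} for range-preserving estimation in that setting.

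\section{Discussion}
\label{s:dis}
We have shown that unbiased estimation in the group testing problem requires unbounded sampling only when the group sizes are restricted, as they are under binomial sampling plans. For a prescribed size, a logarithmic number of smaller pools removes the bias exactly. When the size is free, the bias can be removed while the best size is being learned, and for rare traits the combined loss is of the same order as the loss from learning alone.

These results concern large budgets. The constants produced by our proofs are large, and we do not claim that the estimators improve on that of \citet{burrows1987} in a study with a few dozen pools. Theorem \ref{thm:adaptive} also uses randomization, and it assumes that pools of size about $1/p$ can be tested without dilution. The lower bounds are proved for plans in which no individual is retested.

Several questions remain. We have found the order of the minimax excess but not its constants, and we have not determined how much a biased estimator can gain when the term $p\sqrt n$ dominates. Under model (c), the adaptive choice of the group size is still to be studied. For applications, the most useful next step would be a numerical search among small designs based on (\ref{eq:split}), which are unbiased at every sample size.

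\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lm:v}}
\label{app:v}
Put $s=\log\lambda$ and $\phi(u)=\log(e^{e^u}-1)-2u$, so that
\begin{equation}
\label{eq:phi}
v_k(p)=(q\lambda)^2\exp\phi(s+\log k).
\end{equation}
With $y=e^u$ we have $\phi'(u)=y/(1-e^{-y})-2$. Thus $\phi''>0$, and $\phi$ has its minimum at $\log y^*$, where $y^*=2(1-e^{-y^*})$. It follows that $v_k(p)$ first decreases and then increases in $k$, and that $|k^*(p)-y^*/\lambda|\leq1$. Since $v_1=pq$ and $v_2=p(1+q)/4$, we obtain $v=v_1$ for $q\leq1/3$.

For $p\leq0.9$ we have $\lambda\asymp p$, $k^*\lambda\geq y^*/2$ and $|k^*\lambda-y^*|\leq\lambda$. This gives the rest of (i), and also
\[|s+\log k^*(p)-\log y^*|\leq Cp.\]

For (ii), let $s'$ correspond to $p'$, and write $k=k^*(p)$ and $k'=k^*(p')$. Then $|s-s'|\leq C\eta$ and $|\log(k'/k)|\leq C(\eta+p)$. The function $F(u)=\phi(u+\log k')-\phi(u+\log k)$ satisfies $F(s')\leq0$. Between $s$ and $s'$ the arguments of $\phi$ stay in a fixed compact set, so $|F'|\leq C(\eta+p)$ there. Hence $\log\{v_{k'}(p)/v(p)\}=F(s)\leq C\eta(\eta+p)$. Since $\eta$ is bounded, (ii) follows. \qed

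\subsection{Proof of Theorem \ref{thm:alias}}
Let $n$ be the budget. For a given seed, a terminal sequence of results has probability
\[L(q)=\prod_{t\text{ negative}}q^{K_t}\prod_{t\text{ positive}}(1-q^{K_t}),\]
and these polynomials sum to one identically. For complex $z$ with $|z|\leq q$, we have $|L(z)|\leq(2/p)^nL(q)$. Let $G(z)$ be the sum of $\hat pL(z)$ over terminal sequences, averaged over the seed. Since $\E_p|\hat p|<\infty$ for every $p$, the function $G$ is analytic in the unit disc. It equals $1-z$ on $(0,1)$, and hence throughout the disc.

If individuals are almost surely never tested, then $L'(0)=0$ for almost every seed and every terminal sequence. This gives $G'(0)=0$, a contradiction, and proves (i).

For (ii), take $z=qe^{2\pi i/k}$ and $\Lambda=L(z)/L(q)$. Then $\E_p\Lambda=1$ and $\E_p(\hat p\Lambda)=1-z$, so that $\E_p\{(\hat p-p)\Lambda\}=q-z$. By the Cauchy--Schwarz inequality,
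\[\Var_p(\hat p)\,\E_p|\Lambda|^2\geq|q-z|^2=4q^2\sin^2(\pi/k)\geq16q^2/k^2.\]
A test of size $a$ contributes to $|\Lambda|^2$ a factor with conditional mean
\[1+\frac{|z^a-q^a|^2}{q^a(1-q^a)}=1+\frac{4\sin^2(\pi a/k)}{e^{a\lambda}-1}.\]
This equals one if $k$ divides $a$. It is always at most $A=1+4\pi/(k\lambda)$, because $\sin^2u\leq u$ and $e^u-1\geq u$ for $u\geq0$. The running product of these factors, divided by $A$ for each test whose size is not a multiple of $k$, is therefore a supermartingale. Thus $\E_p|\Lambda|^2\leq A^r$. \qed

\subsection{Proof of Lemma \ref{lm:lists}}
By (\ref{eq:split}), $M$ is a martingale under the doubling rule. The results read by the matching rule are independent Bernoulli variables with mean $x$, and $x_{2a}=x+(1-x)x_{2a-k}$ when $2a\geq k$. Thus $M$ is a martingale under the matching rule as well, which proves (\ref{eq:identity}).

For an integer $l\geq1$, write
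\[f_l(u)=1-(1-u)^{1/l}=\sum_{i\geq1}b_i(l)u^i,\qquad b_i(l)=\frac1{li}\prod_{j=1}^{i-1}\left(1-\frac1{lj}\right).\]
Then $0\leq b_i(l)\leq1/(li)$ and $p=f_l(x_l)$. Let $\beta_i$ be the probability that the doubling rule ends with exactly $i$ copies of $h$ and nothing else. Every overflow has $d+1$ entries, so the martingale property gives $p=\sum_{i\leq d}\beta_ix_h^i+O(p^{d+1})$ as $p\to0$. By the uniqueness of Taylor coefficients, $\beta_i=b_i(h)$ for $i\leq d$. Consequently
\[\beta=\sum_{i\leq d}b_i(h)\leq\frac dh\leq\frac{2d}k,\qquad \sum_j\gamma_j\mu_j=\sum_{i>d}b_i(h)x_h^i\leq\frac{2x^{d+1}}{k(1-x)}.\]
An overflow of level $j$ can occur only if the rule run with $2^j$ in place of $h$ gives a complete list. The same calculation therefore gives $\gamma_j\leq d2^{-j}$. It also gives
\[\gamma_0=1-\sum_{i\leq d}b_i(2)=\prod_{i=1}^d\left(1-\frac1{2i}\right)\geq\frac1{2d}.\]

Finally, let $z=\sqrt x$ and consider one step of the matching rule from a non-empty list $\sigma$. Heads multiplies $z^{|\sigma|}$ by $z$. Tails multiplies it by a factor whose conditional mean is either $1$ or $x/z+1-x=1+z-z^2\geq1$. The overall mean factor is thus at most $z+(1-z^2)/2=\rho(x)$. The initial list is non-empty, so $\E[z^{|S|};S\neq\emptyset]\leq z\rho(x)^d$. Since $M(S)\leq x^{|S|}\leq z\cdot z^{|S|}$ when $S\neq\emptyset$, the second bound in (\ref{eq:tails}) follows. \qed

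\subsection{Proof of Theorem \ref{thm:given}}
Write $x=x_k$ and $\hat p_{(a)}=U+R_1+R_2$, where
\[U=\beta\alpha(X),\qquad R_1=\beta\{1-\alpha(X)\}Z_1,\qquad R_2=\tau_JZ_2+(1-\beta-\tau_J)Z_3,\]
with $R_2=0$ if $k=2$.

\medskip
\noindent\textit{Part (i).} The estimator is a convex combination of $1,Z_1,Z_2,Z_3$, so it is proper. By construction,
\[\E U=\beta P(S=\emptyset),\qquad \E R_1=\beta\,\E[M(S);S\neq\emptyset].\]
Also $\E(\tau_JZ_2)=\sum_{j\geq1}\gamma_j\mu_j$ and $\E(1-\beta-\tau_J)=\gamma_0$, and $Z_3$ is independent of $J$. Thus $\E R_2=\sum_{j\geq0}\gamma_j\mu_j$, and unbiasedness follows from (\ref{eq:identity}).

The three lists have at most $2d$, $d+1$ and $d+1$ entries, all less than $k$. Each test in a check is negative with probability at least $q^k$, so each check takes at most $1/q^k$ tests on average.

\medskip
\noindent\textit{Part (ii).} In an overflow of level $j$, bound four of the factors of $M$ by $2^{j+1}p$ and the others by $x$. This gives $\mu_j\leq16^{j+1}p^4x^{d-3}$. By Lemma \ref{lm:lists}, $\epsilon_j\geq2^j/(2dk)$, and therefore
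\[\E(\tau_J^2Z_2)=\sum_{j=1}^{H-1}\frac{\gamma_j^2\mu_j}{\epsilon_j}\leq32d^3kp^4x^{d-3}\sum_{j<H}2^j\leq32d^3k^2p^4x^{d-3}.\]
Since $\E Z_3=\mu_0\leq16p^4x^{d-3}$, we obtain
\begin{equation}
\label{eq:R2}
\E R_2^2\leq66d^3k^2p^4x^{d-3}.
\end{equation}
The variable $U+R_1$ lies in $[0,\beta]$ and has mean at most $p$. Hence $\E\hat p_{(a)}^2\leq2\beta p+2\E R_2^2$, which gives (ii).

\medskip
\noindent\textit{Part (iii).} In this part constants may depend on $\delta$. Let $\rho=\rho(1-\delta)$, so that $1-\delta\leq\rho<1$. Take $C_0=4/\log(1/\rho)$, and take $m_0$ so large that $d\geq4$ and $d^5\leq m$ for $m\geq m_0$. Then $d^5\rho^d\leq m^{-3}$.

For $x\leq1-\delta$ we have $kp\leq-\log(1-x)\leq x/\delta$ and $v_k(p)\geq x/k^2$. By (\ref{eq:tails}), $\E R_1^2\leq\beta^2x\rho^d$. Together with (\ref{eq:R2}), this gives
\begin{equation}
\label{eq:R}
\E(R_1+R_2)^2\leq Cd^3\rho^dx/k^2\leq Cv_k(p)/m^3.
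\end{equation}

The matching rule reads at most $d$ results. Thus $U$ is a U-statistic of degree $d$ with a kernel taking values in $[0,\beta]$, and its mean is a polynomial $A(x)$ of degree at most $d$. By (\ref{eq:tails}),
\[0\leq f_k(x)-A(x)=\E R_1+\E R_2\leq Cd\rho^d/k\qquad\text{on }[0,1-\delta].\]
Let $P_d$ be the Taylor polynomial of $f_k$ of degree $d$. Since $b_i(k)\leq1/(ki)$, the function $f_k-P_d$ and its first two derivatives are also at most $Cd\rho^d/k$ on this interval. Markov's inequality states that a polynomial of degree at most $d$ which is bounded by one on an interval of length $l$ has derivative bounded by $2d^2/l$ there. Applying it twice to $A-P_d$ gives
\[|A'-f_k'|+|A''-f_k''|\leq Cd^5\rho^d/k\leq C/(km^3)\qquad\text{on }[0,1-\delta].\]

For Bernoulli observations, the variance formula of \citet{hoeffding1948} reads
\[\Var(U)=\sum_{j=1}^d\binom mj^{-1}\zeta_j,\qquad \zeta_j=\left\{\frac{A^{(j)}(x)}{j!}\right\}^2\{x(1-x)\}^j.\]
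Now $f_k'\geq1/k$, $0\leq f_k''\leq C/k$ and $f_k'(x)^2x(1-x)=v_k(p)$. Hence $\zeta_1\leq v_k(p)(1+Cm^{-3})$ and $\zeta_2\leq Cv_k(p)$. The same formula with $d$ in place of $m$ gives the variance of the symmetric kernel, which is at most $\beta p\leq Cd\,v_k(p)$. Since $\binom dj/\binom mj\leq(d/m)^j$, the terms with $j\geq3$ in $\Var(U)$ add up to at most $Cd^4v_k(p)/m^3\leq Cv_k(p)/m^2$. It follows that
\[\Var(U)\leq\frac{v_k(p)}m\left(1+\frac Cm\right).\]
The triangle inequality for standard deviations and (\ref{eq:R}) complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}
\noindent\textit{Budget and unbiasedness.} Take $n_0\geq16m_0$, so that $B\geq1$ and $n_B\geq n/32$. In Stage 3 we have $W\leq n/4+n/32$ and $r(n)\leq n/4$, so that $m_{B+1}\geq n/4$. The total number of tests is at most
\[n_1+\cdots+n_B+W+m_{B+1}+r(n)=n.\]
The conclusions of Theorem \ref{thm:given} also hold for the sample proportion when $k=1$. Each $\hat p_j$ is therefore proper and conditionally unbiased given everything before its block. The weights $n_j/n$ are not random and sum to one.

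Let $\mathcal H$ be the history of the first $N_0$ tests and of the search. In every case $\hat p_{(b)}$ is proper and $\E(\hat p_{(b)}\mid\mathcal H)=p$. Thus $\Var(\hat p_{(b)})=\E V$, where $V=\Var(\hat p_{(b)}\mid\mathcal H)\leq pq$. We bound $V$ according to the outcome of Stages 1 and 2.

\medskip
\noindent\textit{Stage 1.} Let $\mathrm{KL}$ denote the Kullback--Leibler divergence between Bernoulli distributions. We have $\mathrm{KL}(0.8\,\|\,p)\geq c$ for $p\geq0.9$, and $\mathrm{KL}(0.8\,\|\,p)\geq c\log(e/p)$ for $p\leq0.7$. By Chernoff's bound, with $C_1$ large, the plan enters Stage 2 with probability at most $n^{-8}$ in the first case. In the second case it fails to do so with probability at most $pn^{-8}$.

If the plan does not enter Stage 2, then $V=pq/(n-N_0)$. For $p\geq0.7$ this satisfies the required bound, because $v(p)=pq$. For $p<0.7$ this event contributes at most $p^2n^{-8}\leq Cv(p)n^{-8}$ to $\E V$. The theorem is now proved for $p>0.9$, and we assume $p\leq0.9$ from here on.

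\medskip
\noindent\textit{Errors in Stage 2.} Call the answer to a query $(u,w)$ \emph{wrong} if $g=|u-u^*|\geq w/4$ and the answer places $u^*$ on the incorrect side of $u$. Put $y=K\lambda$ and $y_0=-K\log(1-e^{-u})$. Since $u\geq1/2$, we have $1\leq y_0\leq4$. Since $\lambda/p$ increases with $p$, we have $|\log(y/y_0)|\geq g$. For $1\leq y_0\leq4$ and $|\log(y/y_0)|\geq1/4$,
\[\mathrm{KL}(1-e^{-y_0}\,\|\,1-e^{-y})\geq c\,|\log(y/y_0)|.\]
Indeed, the left side is continuous and positive on this set, and it grows like $\log(1/y)$ as $y\to0$ and like $y$ as $y\to\infty$. By Chernoff's bound, with $C_1$ large, the conditional probability of a wrong answer is at most
\begin{equation}
\label{eq:wrong}
\exp\{-32g(1+w^{-1}\log n)\}\leq e^{-32g}n^{-8}.
\end{equation}

In the expanding phase, a wrong answer at width $w_i$ requires $u^*\leq w_i/4$ or $u^*\geq3w_i/4$. In either case $g\geq\max(u^*/3,w_i/4)$. By (\ref{eq:wrong}), the probability of any wrong answer in this phase is at most $\sum_ie^{-u^*-w_i}n^{-8}\leq Cpn^{-8}$. This event contributes at most $Cv(p)n^{-8}$ to $\E V$.

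Outside this event, the expanding phase ends no later than the first $i$ with $w_i\geq4u^*$, and its interval contains $u^*$. Each width is used at most twice in the search, and $\sum_iw_i^{-1}=4$. Stages 1 and 2 then take at most
\begin{equation}
\label{eq:search}
C\{\log n+\log\log(e/p)\}
\end{equation}
tests. For a suitable choice of $n_0$ and $c$ in the theorem, this is less than $n/4$, so the search is not abandoned.

In the shrinking phase, $u^*$ remains in the interval until a wrong answer is given. The first wrong answer occurs at width $w_i$ with probability at most $e^{-8w_i}n^{-8}$. In that case $u^*$ and the final interval lie in a common interval of length $w_i$, so that $|\log(k_jp)|\leq w_i+C$ for all $j$. By Theorem \ref{thm:given}(ii), $V\leq Cn^3p^2e^{2w_i}$. Summing over $i$, these events contribute at most $Cv(p)n^{-5}$ to $\E V$.

\medskip
\noindent\textit{Stage 3.} It remains to bound $V$ when no answer is wrong, so that $p\in\mathcal P$. All expectations below are conditional on $\mathcal H$. Theorem \ref{thm:given}(iii) applies to every block, and $v_{k_j}(p)\leq Cv(p)\leq Cp^2$. For $j\geq2$,
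\[\E(\tilde p_j-p)^2\leq\E(\hat p_{j-1}-p)^2\leq Cp^2/n_{j-1}\leq Cp^2/n_j.\]
The resulting bound holds for $j=1$ as well, since $n_1$ is an absolute constant. Lemma \ref{lm:v}(ii) now gives
\[\E v_{k_j}(p)\leq v(p)\left(1+\frac C{n_j}+\frac{Cp}{\sqrt{n_j}}\right).\]
The errors $\hat p_j-p$ are martingale differences, and $n_{B+1}/m_{B+1}\leq1+4\{W+r(n)\}/n$. Therefore
\begin{align*}
V&\leq\frac1{n^2}\sum_{j=1}^{B+1}n_j\,\E\left[v_{k_j}(p)\frac{n_j}{m_j}\left(1+\frac C{m_j}\right)\right]\\
&\leq\frac{v(p)}{n^2}\left[n+C\left\{B+1+p\sum_{j=1}^{B+1}\sqrt{n_j}+\E W+r(n)\right\}\right].
\end{align*}
Here $B\leq C\log n$, $r(n)\leq C\log n$ and $\sum_j\sqrt{n_j}\leq C\sqrt n$. By Theorem \ref{thm:given}(i), $\E W$ is at most (\ref{eq:search}) plus $3B/\delta$. The expression in braces is thus at most $CD(n,p)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We may assume that $\Gamma<\infty$. By adding tests which the estimator ignores, we may also assume that exactly $n$ tests are made. We use the parameter $s=\log\lambda$ and write $p=\psi(s)$, so that $\psi'=q\lambda$.

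Let $s_0$ correspond to $p_0$, and put $T=\log(1/p_0)\geq\log10$ and $\mathcal I=[s_0-T,s_0]$. Since $\lambda/p$ is increasing in $p$, all prevalences corresponding to $\mathcal I$ lie in $[p_0^2,p_0]$.

By (\ref{eq:phi}), a test of size $k$ carries information $\exp\{-\phi(s+\log k)\}\leq1$ about $s$. The maximum over $k$ is $I^*(s)=\psi'(s)^2/v(p)$, and $I^*\geq c$ on $\mathcal I$. Define
\[\ell(k,s)=1-\frac{v(p)}{v_k(p)},\qquad e_t(s)=\E_s\,\ell(K_t,s),\qquad R(s)=\sum_{t=1}^ne_t(s).\]
The score is a sum of martingale differences, so the information in the whole plan is $I(s)=I^*(s)\{n-R(s)\}$.

\medskip
\noindent\textit{Reduction to the lost information.} Let $b(s)$ be the bias. For each seed and sequence of results the likelihood is smooth in $s$. The mean absolute value of the product of $\hat p$ and the score is bounded on $\mathcal I$, because the MSE and the information are. By Fubini's theorem, $b$ is absolutely continuous on $\mathcal I$ and
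\begin{equation}
\label{eq:info}
(\psi'+b')^2\leq\Var_s(\hat p)\,I(s)\qquad\text{for almost every }s\in\mathcal I.
\end{equation}

We now follow the proof of the van Trees inequality \citep{gill1995}. Take the density $\omega(s)=(2/T)\sin^2\{\pi(s_0-s)/T\}$ on $\mathcal I$, and put $\chi=\omega/\psi'$. Integration by parts, (\ref{eq:info}) and the Cauchy--Schwarz inequality give
\begin{align*}
1&=\int_{\mathcal I}\{\chi(\psi'+b')+\chi'b\}\leq\int_{\mathcal I}\left\{\MSE_s(\hat p)\,(\chi^2I+\chi'^2)\right\}^{1/2}\\
&\leq\left(1+\frac\Gamma n\right)^{1/2}\int_{\mathcal I}\omega\left\{1-\frac Rn+\frac{(\chi'/\chi)^2}{nI^*}\right\}^{1/2}.
\end{align*}
We have $\chi'/\chi=\omega'/\omega-(1-\lambda)$ and $\int\omega'^2/\omega=4\pi^2/T^2$. Writing $\bar R=\int\omega R$, Jensen's inequality yields $1\leq(1+\Gamma/n)\{1-(\bar R-C)/n\}$. Hence
\begin{equation}
\label{eq:vt}
\Gamma\geq\bar R-C.
\end{equation}
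If $\hat p$ is unbiased, (\ref{eq:info}) gives $1\leq(1+\Gamma/n)(1-R(s)/n)$ directly, so that
\begin{equation}
\label{eq:cr}
\Gamma\geq R(s)\qquad\text{for almost every }s\in\mathcal I.
\end{equation}

\medskip
\noindent\textit{A two-point bound.} For $k\geq1$, let $F_k(s)=\phi(s+\log(k+1))-\phi(s+\log k)$. This function is increasing, and it vanishes at a point $s_k$ of the interval
\[\mathcal J_k=\left(\log\frac{y^*}{k+1},\ \log\frac{y^*}{k}\right).\]
Since $\phi''>0$, we have $F_k'(s)\geq c/k$ for $|s-s_k|\leq1$. For fixed $s$, the sign of $F_k(s)$ changes at most once as $k$ increases, from negative to positive. For every size $K$, therefore,
\[\log\frac{v_K(p)}{v(p)}=\sum_{k<K}F_k(s)^++\sum_{k\geq K}F_k(s)^-.\]
Let $s<s'\leq s+1$, and add this identity at $s$ and at $s'$. Whatever $K$ is, each $k$ with $s<s_k<s'$ contributes either $F_k(s')$ or $-F_k(s)$. The sum is thus at least $c\kappa(s,s')$, where
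\[\kappa(s,s')=\sum_{k:\,s<s_k<s'}\frac{\min(s_k-s,\ s'-s_k)}{k}\leq C.\]
It follows that $\ell(K,s)+\ell(K,s')\geq1-e^{-c\kappa(s,s')}\geq c\kappa(s,s')$.

The seed and the first $t-1$ results carry information at most $t$ about $s$. The total variation distance between their distributions at $s$ and $s'$ is therefore at most $(s'-s)\sqrt t/2$. They determine $K_t$, so
\begin{equation}
\label{eq:two}
e_t(s)+e_t(s')\geq c\kappa(s,s')\qquad\text{if }0<s'-s\leq t^{-1/2}.
\end{equation}

\medskip
\noindent\textit{The term $\log n$.} The intervals $\mathcal J_k$ are adjacent and have lengths less than $1/k$, and those meeting $\mathcal I$ have $k\geq15$. The sum of $1/k$ over the points $s_k$ in the middle quarter of $\mathcal I$ is thus at least $T/4-2/15\geq T/8$.

Let $t\geq16$ and $\eta=t^{-1/2}$, so that $\eta\leq T/8$. Integrate (\ref{eq:two}) with $s'=s+\eta$ over those $s$ for which both points lie in the middle half of $\mathcal I$. Each $s_k$ in the middle quarter contributes $\eta^2/(4k)$ to the integral of $\kappa$. Since $\omega\geq1/T$ on the middle half, we obtain $\int\omega e_t\geq c/t$. Hence $\bar R\geq c\log n-C$.

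\medskip
\noindent\textit{The term $\log\log(e/p_0)$.} We use a counting argument of the kind found in \citet{bshouty2017}. For a given seed, $K_t$ takes at most $2^{t-1}$ values. For each value $k$,
\[\int_{\mathcal I}\omega(s)\{1-\ell(k,s)\}\,ds\leq\frac CT\int_{-\infty}^\infty e^{-\phi(u)}\,du\leq\frac CT.\]
Thus $\int\omega e_t\geq1-C2^t/T$. Summing over $t\leq\min(n,\log_2T)$ gives
\[\bar R\geq\min(n,\log_2T)-C\geq\min\{n,\log\log(e/p_0)\}-C.\]
Averaging the two bounds on $\bar R$ and using (\ref{eq:vt}) proves the first assertion for $n\geq n_0$.

\medskip
\noindent\textit{The term $p_0\sqrt n$.} Let $\hat p$ be unbiased and take $k=\lceil2y^*e^{-s_0}\rceil$. Then $k\asymp1/p_0$ and $s_0-\log3\leq s_k\leq s_0-\log2$. Choose $\eta\in[n^{-1/2}/4,\,n^{-1/2}/2]$ such that (\ref{eq:cr}) holds at both $s_k-\eta$ and $s_k+\eta$. Summing (\ref{eq:two}) over $t\leq n$ gives
\[2\Gamma\geq R(s_k-\eta)+R(s_k+\eta)\geq cn\eta/k\geq c\,p_0\sqrt n.\]
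This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:multi}}
All functions below are defined on the hyperplane of vectors with sum one. Their derivatives act on the space $\mathcal V$ of vectors with sum zero. With types ordered coordinatewise,
\[\sum_{i\leq j}\theta_i(\mathbf p)=\Big(\sum_{i\leq j}p_i\Big)^k\qquad\text{for every type }j.\]
Thus $\theta$ is a polynomial map. Taking $k$th roots of the partial sums gives a left inverse $\Psi$, which is smooth on the interior $\Delta^\circ$ of $\Delta$. Note that $\theta(\Delta^\circ)\subset\Delta^\circ$. For $\mathbf u,\mathbf w\in\Delta^\circ$ we can write
\[\Psi(\mathbf w)-\mathbf u=A(\mathbf u,\mathbf w)\{\mathbf w-\theta(\mathbf u)\},\]
where $A$ is the average of the derivative of $\Psi$ along the segment from $\theta(\mathbf u)$ to $\mathbf w$.

For a function $Q$ whose values are linear maps of $\mathcal V$, define
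\[F_Q(\mathbf u,\mathbf w)=\mathbf u+\Big(\prod_ju_j\Big)Q(\mathbf u,\mathbf w)\{\mathbf w-\theta(\mathbf u)\}.\]
For every $Q$, the coordinates of $F_Q$ sum to one, the $j$th coordinate has the form $u_jG_j(\mathbf u,\mathbf w)$, and $F_Q(\mathbf p,\theta(\mathbf p))=\mathbf p$.

Fix a compact set $\mathcal K\subset\Delta^\circ$ and $\epsilon\in(0,1)$. Choose a smooth function $\chi$ with values in $[0,1]$ which equals one near $\{(\mathbf p,\theta(\mathbf p)):\mathbf p\in\mathcal K\}$ and has compact support in the set where $\mathbf u$, $\mathbf w$ and $\Psi(\mathbf w)$ all lie in $\Delta^\circ$. For $Q_0=\chi A/\prod_ju_j$ we have
\[F_{Q_0}=(1-\chi)\mathbf u+\chi\Psi(\mathbf w).\]
The corresponding functions $G_j$ are continuous and strictly positive on $\Delta\times\Delta$. This remains true for any polynomial $Q$ which is uniformly close enough to $Q_0$. At a point $(\mathbf p,\theta(\mathbf p))$, the derivatives of $F_Q$ involve the value of $Q$ but not its derivatives. For $\mathbf p\in\mathcal K$ they therefore converge uniformly, as $Q\to Q_0$, to zero in $\mathbf u$ and to the derivative of $\Psi$ in $\mathbf w$.

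Now test $\lceil\epsilon n\rceil$ individuals, and use the remaining tests on pools of size $k$. For polynomial $Q$, the function $F_Q(\Phi^{-1}\cdot,\Phi^{-1}\cdot)$ is a polynomial in the two vectors of reported cell probabilities. For large $n$, let $\hat{\mathbf p}_n$ be its two-sample U-statistic, which is unbiased for $\mathbf p$. Its covariance is given by the delta method up to a uniform error of order $n^{-2}$. The multinomial model for the pools is saturated, so the delta method applied to $\Psi(\Phi^{-1}\cdot)$ gives $\Sigma_k$. Hence, for $Q$ close enough to $Q_0$ and all large $n$, the matrix $n\,\mathrm{Cov}_{\mathbf p}(\hat{\mathbf p}_n)$ is within $\epsilon$ of $\Sigma_k(\mathbf p)/(1-\epsilon)$ on $\mathcal K$.

Suppose that $\Phi=I$. The coordinates of $\hat{\mathbf p}_n$ sum to one, by completeness of the full two-sample multinomial family. The $j$th coordinate is zero if no individual of type $j$ is observed. Otherwise it is the sample proportion of such individuals, multiplied by the U-statistic for $G_j$ computed with one of them removed. That U-statistic differs uniformly by $O(1/n)$ from the value of $G_j$ at the sample proportions. It is therefore positive for all large $n$, and $\hat{\mathbf p}_n\in\Delta$.

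Finally, take compact sets exhausting $\Delta^\circ$ and values of $\epsilon$ tending to zero. Passing from each construction to the next only when $n$ is large enough for the next one gives the required sequence. \qed

\end{document}
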